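# On the polyhedrality of the set of all efficient points for three or more pseudolinear or strongly quasiconcave criteria

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper asks for which objective functions the set E of all efficient points is a finite union of relatively open polyhedra, whatever the feasible polytope may be. A simplex-like method describes E by finitely many linear systems, so the answer marks the limit of what such methods can generate.

Several positive cases are classical. They include linear criteria [1], ratios with a common denominator, by the Charnes-Cooper transformation [4], and one quadratic criterion together with linear ones [2, 12]. Choo and Atkins [6] proved the property for two linear fractional criteria, and Martein [13] generated E for two ratios on an unbounded region by making one of them linear. With more ratios E may be curved [7, 10]. Further sufficient conditions for piecewise linear solution paths are given in [15].

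Here we obtain necessary and sufficient conditions for three or more criteria. In the first two results the gradients are assumed to be linearly independent on an open convex set containing the polytopes.

For analytic pseudolinear criteria, the property holds exactly when, among any three criteria, two are locally functions of two ratios with a common denominator, or all three are locally functions of three such ratios (section 3).

Suppose instead that there are at least four variables, that every criterion is smooth and either pseudolinear or strongly quasiconcave, and that the second kind occurs. Then, up to local monotone rescaling of each criterion, only two families have the property (section 4). In the first, one Charnes-Cooper transformation makes all criteria linear or quadratic, and the quadratic ones have a common Hessian, apart from an explicit exception when there are just two of them. In the second, all criteria are Sharpe ratios $\ell_i/\sqrt{|Q|}$ with the same quadratic $Q$. No algebraic form is assumed in advance. The bounds of three criteria and four variables are both sharp (section 5).

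For linear fractional criteria we also give a result which needs neither independence nor boundedness (section 6). In particular, the theorem of [6] holds for any number of ratios having at most two different denominators.

Two earlier rigidity results are related to ours. In location theory, in dimension at least three, only inner product norms always give the convex hull of the sites as efficient set (see [9]). Moreover, the normal form of lemma 4.1 is one of the two types of algebraic foliations of degree one found in [11]. Neither result is used below.

## 2. Some properties of polyhedral efficient sets.

Let $U\subset\mathbb R^n$ be open and convex, and let $f_1,\dots,f_m\in C^\infty(U)$ have nowhere vanishing differentials. Throughout, each $f_i$ is of one of two kinds:

- *pseudolinear* [5]: $f_i(y)-f_i(x)$ has the sign of $f_i'(x)(y-x)$ for all $x,y\in U$;
- *strongly quasiconcave* [8], or *curved* for short: $f_i''(x)(u,u)<0$ whenever $u\ne0$ and $f_i'(x)u=0$.

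For a polyhedron $R\subset U$ consider the problem
$$P:\qquad \max\ (f_1(x),\dots,f_m(x)),\quad x\in R .$$
Let $E(R)$ be the set of $x\in R$ for which no $y\in R$ has $f(y)\ge f(x)$, $f(y)\ne f(x)$. A set is *semilinear* if it is a finite union of relatively open polyhedra. We call $f$ *polyhedral* if $E(R)$ is semilinear for every polytope $R\subset U$, of any dimension. A *flat* is an affine subspace.

Every critical point of a curved function on a line is a strict local maximum. For such a function, $f_i(y)\ge f_i(x)$ and $y\neq x$ therefore imply $f_i'(x)(y-x)>0$. This gives the following test:

(2.1) *$x\in R$ is not efficient if and only if some feasible direction $w$ has $f_i'(x)w\ge0$ for all $i$, with strict inequality for every curved criterion and for at least one criterion.*

For a set $I$ of indices and a flat $M$ put
$$D(I,M)=\{x\in M\cap U:\ \text{the forms } df_i(x)|_M,\ i\in I,\ \text{are linearly dependent}\}.$$

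**Lemma 2.1.** If all the sets $D(I,M)\cap R$ are semilinear, then so is $E(R)$.

*Proof.* Let $F$ be the relative interior of a face of $R$, and let $a_j$ be the gradients of the constraints active on $F$. An independent subfamily of the $a_j$ defines a flat $M\supset F$. This subfamily, together with the $df_i(x)$, $i\in I$, is dependent exactly when $x\in D(I,M)$.

Hence $F$ splits into finitely many relatively open polyhedra, on each of which the independent subfamilies of $\{df_i(x)\}\cup\{a_j\}$ do not change. On such a cell every minimal linear relation can be normalized to vary continuously. Its coefficients do not vanish, so their signs are constant. The signs of the minimal relations determine the sign vectors taken by a family of linear forms [3, Chapter 3]. By (2.1), the cell is contained in $E(R)$ or disjoint from it. ∎

**Lemma 2.2.** Let $f$ be polyhedral, let $|I|=\dim M=k\ge2$, and let $J$ be the Jacobian determinant of $(f_i)_{i\in I}$ on $M$. Suppose that at $x^0\in M\cap U$:

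i) the $df_i|_M$, $i\in I$, have rank $k-1$ and satisfy a relation with positive coefficients;

ii) their common kernel is spanned by a vector $u$ with $f_j'u>0$ for all $j\notin I$;

iii) $dJ\ne0$.

Then $\{J=0\}$ coincides near $x^0$ with a hyperplane of $M$.

*Proof.* Fix $i_0\in I$. Let $u(x)$ be a smooth field spanning the kernel in $M$ of the other $k-1$ forms, with $u(x^0)=u$. The function $\delta(x)=f_{i_0}'(x)u(x)$ is $J$ times a nonvanishing factor.

Fix a complement $W$ of $u$ among the directions of $M$. Near $x^0$ there are smooth $\lambda_i(x)>0$, with $\lambda_{i_0}=1$, such that $\sum_I\lambda_i df_i$ vanishes on $W$. For $w=cu(x)+w'$, $w'\in W$, we have
$$\sum_{i\in I}\lambda_i f_i'(x)w=c\,\delta(x).$$
Let $R\subset M$ be a small simplex around $x^0$ and let $x$ be relatively interior. If $\delta(x)>0$, a perturbation of $u(x)$ increases all criteria, so $x\notin E(R)$.

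If $I$ contains all indices, the same argument with $-u(x)$ applies when $\delta(x)<0$. When $\delta(x)=0$, the displayed identity and (2.1) give $x\in E(R)$.

If there is $j\notin I$, let $\delta(x)<0$ and suppose $f_i'(x)w\ge0$ for all $i$. Then $c\le0$, and $0\le\lambda_if_i'w'\le|c\delta|$ for $i\in I\setminus\{i_0\}$. Thus $|w'|=O(|c\delta|)$ and
$$0\le f_j'w=c\,\bigl(f_j'u(x)+O(\delta)\bigr).$$
This forces $c=0$ and $w=0$, so $x\in E(R)$.

In both cases $\{J=0\}$ lies, near $x^0$, in the boundary of $E(R)$ relative to $M$, and hence in finitely many hyperplanes. Its unit normal takes finitely many values on a dense subset and is therefore locally constant. ∎

In sections 3 and 4 we assume that

(2.2) *$m\ge3$, and $df_1,\dots,df_m$ are linearly independent at every point of $U$.*

We shall use homogeneous coordinates. A point $x$ is represented by $X=(1,x)\in V=\mathbb R^{n+1}$, a direction $w$ by $(0,w)$, and a flat $M$ by its span $\hat M$. Affine functions become elements of $V^*$, and polynomials of degree at most two become quadratic forms. The criteria are extended so as to be homogeneous of degree zero. For such a function $g$,
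$$g'X=0,\qquad g''(X,w)=-g'w,\qquad g'''(X,w,w)=-2g''(w,w).\tag{2.3}$$
The Charnes-Cooper transformation with denominator $\ell$ is $X\mapsto X/\ell(X)$; we refer to it as the *chart* $\ell=1$. It preserves flats.

## 3. On pseudolinear criteria.

Let all criteria be analytic and pseudolinear. The level set $\{f_i=t\}$ is the part in $U$ of a hyperplane $\gamma_i(t)=0$, where $\gamma_i(t)\in V^*$. We normalize the gradient of $\gamma_i(t)$ to be the unit vector along $\nabla f_i$. Then $\gamma_i$ is analytic on the interval $f_i(U)$. Differentiating $\gamma_i(f_i(x))(X)=0$ gives
$$\gamma_i+\dot\gamma_i(X)\,df_i=0,\qquad \dot\gamma_i(X)\ne0 .\tag{3.1}$$

Let $L_i$ be the span of all the $\gamma_i(t)$, and let $L_I=\sum_{i\in I}L_i$. For a ratio, $L_i$ is spanned by numerator and denominator. By (2.2) and (3.1), $\dim L_I\ge|I|+1$ for $I\neq\emptyset$. We call $I$ *tight* if equality holds. In this case the $df_i(x)$, $i\in I$, are a basis of $L_I\cap X^\perp$, and these criteria are locally functions of $|I|$ ratios with a common denominator.

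**Theorem 3.1.** Assume (2.2), and let all criteria be analytic and pseudolinear. Then $f$ is polyhedral if and only if every set of three indices is tight or contains a tight pair.

*Proof. Necessity.* Consider the indices $1,2,3$ and a point $x$. On the common kernel $T$ of $df_1,df_2,df_3$ define the linear forms
$$\kappa_i(u)=\dot\gamma_i(u)/\dot\gamma_i(X).$$
We claim that two of them coincide. Otherwise, by (2.2), there is $u\in T$ for which the three numbers $\kappa_i=\kappa_i(u)$ are distinct and $f_j'u>0$ for $j>3$.

Choose $M=x+\operatorname{span}(u,w_1,w_2)$ so that the three differentials have rank two and sum zero on $M$. The only relation among the $\gamma_i|_M$ is then $\sum c_i\gamma_i=0$, with all $c_i\ne0$. Up to a nonvanishing factor, $J(y)$ is the determinant of the values of the $\gamma_i(f_i(y))$ on $u,w_1,w_2$.

The three criteria are constant along $y=x+su$, and the column corresponding to $u$ vanishes there. Its cofactors are proportional to the $c_i$. By (3.1), $dJ(x+su)$ is a nonzero multiple of
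$$\sum_{i=1}^3 c_i\,\frac{\kappa_i}{1+s\kappa_i}\,\gamma_i|_M .$$
This form is not zero at $s=0$, so lemma 2.2 shows that its direction is independent of $s$. Differentiating at $s=0$, we find that $(1,1,1)$, $(\kappa_i)$ and $(\kappa_i^2)$ are dependent. This is impossible for distinct $\kappa_i$, and the claim follows.

If $\kappa_1=\kappa_2$ on $T$, then $\dot\gamma_1/\dot\gamma_1(X)-\dot\gamma_2/\dot\gamma_2(X)$ vanishes on $X$ and on $T$. Consequently
$$\gamma_1\wedge\dot\gamma_1\wedge\gamma_2\wedge\dot\gamma_2\wedge\gamma_3=0 .\tag{3.2}$$
The map $(f_1,f_2,f_3)$ is open. By analyticity, after renumbering, (3.2) holds for all $(t_1,t_2,t_3)$. Put $P_i(t)=\operatorname{span}(\gamma_i(t),\dot\gamma_i(t))$. There are two cases.

a) $P_1(t_1)\cap P_2(t_2)\ne0$ for all $t_1,t_2$. Modulo a fixed $P_2(t_2)$ we have $\gamma_1\wedge\dot\gamma_1=0$, so $\gamma_1$ has constant direction. Thus $\dim(L_1+P_2(t_2))\le3$, and likewise $\dim(P_1(t_1)+L_2)\le3$. If $\dim L_1=3$, the first inequality gives $L_2\subset L_1$. If $\dim L_1=2$, then $L_1=P_1$ and the second applies. In either case $\{1,2\}$ is tight.

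b) $W=P_1(t_1)\oplus P_2(t_2)$ has dimension four on an open set. By (3.2), $L_3\subset W$. Write a fixed element of $L_3$ as
$$a_1\gamma_1+b_1\dot\gamma_1+a_2\gamma_2+b_2\dot\gamma_2 .$$
Suppose $\ddot\gamma_1\notin W$ on some open subset. Differentiation in $t_1$ gives first $b_1=0$ and then $a_1=0$. Thus $L_3\subset P_2(t_2)$, and $df_3$ is proportional to $df_2$ wherever $f_2=t_2$, contrary to (2.2).

Therefore $\ddot\gamma_1\in W$, and similarly $\ddot\gamma_2\in W$. So $W$ is locally constant, and by analyticity it contains $L_1$ and $L_2$ as well as $L_3$. The triple is tight.

*Sufficiency.* The function $\dim L_I-|I|-1$ is submodular, and it is nonnegative on nonempty sets. Hence two intersecting tight sets have a tight union. Every $I$ is thus partitioned into *blocks*: its maximal tight subsets and the remaining singletons. There are at most two blocks, since representatives of three different blocks would violate the hypothesis.

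We verify the condition of lemma 2.1. With one block, $D(I,M)$ is empty or equal to $M\cap U$. With two tight blocks $A,B$, consider the fixed vector space
$$\Delta=\{(a,b)\in L_A\times L_B:\ a+b=0\text{ on }\hat M\}.$$
For $x\in M$ and $(a,b)\in\Delta$, the equality $a(X)=0$ implies $b(X)=0$. Therefore
$$x\in D(I,M)\iff a(X)=0\ \text{ for some }(a,b)\in\Delta\setminus\{0\}.\tag{3.3}$$
This condition never holds if $\dim\Delta=0$, is one linear equation if $\dim\Delta=1$, and always holds if $\dim\Delta\ge2$.

If one of two blocks is a singleton $\{j\}$, then $D(I,M)$ is a union of level sets of $f_j|_M$. Indeed, when the other block $A$ is tight, dependence means that $a+c\gamma_j(f_j(x))=0$ on $\hat M$ for some nonzero $(a,c)\in L_A\times\mathbb R$. When it is a singleton, dependence means that one criterion is constant on $M\cap U$, or that the two level sets through $x$ agree in $M$.

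Now take a segment in $M\cap R$ joining a minimizer and a maximizer of $f_j$. By analyticity, $D(I,M)$ contains this segment or meets it in finitely many points. So $D(I,M)\cap R$ is semilinear. ∎

## 4. On strongly quasiconcave criteria.

We begin with what polyhedrality implies for a single pair.

**Lemma 4.1.** Assume (2.2) and $n\ge4$. Let $f$ be polyhedral, $f_i$ curved and $j\ne i$. Near every point, $g=(f_i,f_j)$ has the same fibres as a map of rank two
$$\bigl(\ell'/\ell,\ Q/\ell^2\bigr),$$
where $\ell,\ell'$ are affine and $Q$ is quadratic.

*Proof.* Put $T_x=\ker g'(x)$, of dimension $k=n-2\ge2$, and $\hat T_x=\mathbb RX+T_x$. For every $\lambda>0$ in $\mathbb R^2$, the form $\lambda g''$ is negative definite on $T_x$. By (2.2),
$$C_x=\{u\in T_x:\ f_l'(x)u>0\text{ for all }l\ne i,j\}$$
is a nonempty open convex cone in $T_x$.

Call $(x,u,w)$ *admissible* if $u\in C_x$, the components of $g'w$ have strictly opposite signs, and $g''(u,w)=\mu\,g'w$ for some number $\mu$. The last condition can always be met by adding a multiple of $u$ to $w$.

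On the plane $x+\operatorname{span}(u,w)$, the function $J(y)=\det(g'(y)u,g'(y)w)$ has $J'(x)u\ne0$ and $J'(x)w=0$. Lemma 2.2 gives
$$J(x+sw)=0\quad\text{for small }s.\tag{4.1}$$
The hypotheses of that lemma persist at the nearby zeros of $J$ on all nearby planes. So the range of $s$ is uniform over admissible triples close to a given one.

STEP 1. Let $\lambda>0$ annihilate $g'w$. Differentiating (4.1) twice gives
$$\lambda\,[\,g'''(u,w,w)-2\mu\,g''(w,w)\,]=0.\tag{4.2}$$
Take $0\ne a\in T_x$ with $\lambda g''(u,a)=0$, say $g''(u,a)=\mu_1g'w$. The triple $(x,u,w+ta)$ is admissible, with $\mu+t\mu_1$ in place of $\mu$. The coefficient of $t^3$ in (4.2) gives $\mu_1=0$.

Hence $g''(u,T_x)=\mathbb R\,g''(u,u)$, so the direction of $g''(u,u)$ is constant on $C_x$. It follows that
$$g''(a,a')=b(a,a')\,e\qquad(a,a'\in T_x),$$
with $b$ positive definite and $0\ne e\in\mathbb R^2$, both smooth in $x$.

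Let $a\ne0$ satisfy $b(u,a)=0$, and put $c=g'''(u,a,a)/(2b(a,a))$. The coefficient of $t^2$ gives $\lambda c=\mu\,\lambda e$, that is,
$$\det(c,g'w)=\det(e,g''(u,w)).\tag{4.3}$$
Both sides are linear in $w$ and vanish on $T_x$, so (4.3) holds for every $w$. Choose a smooth field $B$ with $g'B=-e$. Then
$$\det(e,g''(u,B))=\det(e,c).$$

Extend $u,a$ to fields tangent to the fibre with $b(u,a)=0$. Differentiating $g'u=0$ and $g'a=0$ along $a$ gives $D_au\in T_x$ and $D_aa\in b(a,a)B+T_x$. Differentiating $g''(u,a)=0$ along $a$ and applying $\det(e,\cdot)$ then gives
$$2\det(e,c)+\det(e,g''(u,B))=0 .$$
The last two identities imply $c=\mu(u)e$ for some number $\mu(u)$.

Set $O(u)=u+\mu(u)X$. By (4.3) and (2.3),
$$g''(O(u),w)\in\mathbb Re\ \text{ for all }w,\qquad g'''(O(u),a,a)=0\ \text{ if }b(u,a)=0.\tag{4.4}$$
The first relation determines $\mu(u)$, which is therefore independent of $a$. That relation extends linearly from $C_x$ to $T_x$. We obtain a smooth family of subspaces $\Lambda_x=O(T_x)$ with $\hat T_x=\mathbb RX\oplus\Lambda_x$.

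For $O\in\Lambda_x$ write $g''(O,w)=\beta(O,w)e$. The last condition of admissibility now reads $\beta(O(u),w)=0$.

STEP 2. Let $O_1,\dots,O_k$ be a smooth basis of $\Lambda$, and let $\beta_r=\beta(O_r,\cdot)$. These forms are independent on $T_x$. Differentiating $g'O_r=0$ gives
$$dO_r\equiv\beta_rB+\eta_rX\pmod\Lambda\tag{4.5}$$
for certain 1-forms $\eta_r$.

Let $H_x=\hat T_x+\mathbb RB$ be the kernel of $h(x)\in V^*$, and put $\theta=h(dX)$, $\varepsilon=h(dB)$. The form $\theta$ is nonzero and vanishes on $T_x$. Taking the exterior derivative of (4.5) and applying $h$ gives
$$\beta_r\wedge\varepsilon+\eta_r\wedge\theta=0.$$
Since $\beta_1,\beta_2,\theta$ are independent, $\varepsilon$ is a multiple of $\theta$. Thus $x\mapsto H_x$ has rank one. Its level hypersurface through $x$ lies in the hyperplane $H_x$, and so is open in it.

STEP 3. We show that, for admissible $(x,u,w)$,
$$O(u)\in\Lambda_{x+sw}\quad\text{for small }s.\tag{4.6}$$
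Fix $y=x+sw$ with $s\ne0$ small, and put $\Pi=\operatorname{span}(X,u,w)$. Since $g'w$ is not parallel to $e$, we have $\Pi\not\subset H_y$. By (4.1),
$$\Pi\cap H_y=\Pi\cap\hat T_y=\operatorname{span}(Y,u'),$$
where $(y,u',w)$ is admissible. Let $Z$ span the intersection of this subspace with $\operatorname{span}(X,u)$.

Choose $0\neq a\in T_y$ in the kernel of the form $\beta(O(u),\cdot)$ taken at $x$. For small $t$, the triple $(x,u,w+ta/s)$ is admissible, and $H_{y+ta}=H_y$ by step 2. Applying the preceding equality to this triple gives $Z\in\hat T_{y+ta}$. Hence
$$g''(y)(Z,a)=0,\qquad g'''(y)(Z,a,a)=0.$$
Since $Z$ is not a multiple of $Y$, we may write $Z=O(u')+c_1Y$, with $O(u')$ taken at $y$. The first equation says $b(u',a)=0$. The second, by (4.4) and (2.3), says $c_1=0$. Thus $Z\in\Lambda_y$.

Interchanging $x$ and $y$ gives $Z\in\Lambda_x$. So $Z$ is a multiple of $O(u)$, which proves (4.6).

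STEP 4. By (4.6), $\sum c_r\eta_r$ vanishes on the kernel of $\sum c_r\beta_r$ for an open set of coefficients $c_r$. The wedge product of these two forms is therefore zero for all coefficients. It follows that $\eta_r=\kappa\beta_r$, with a single function $\kappa$.

Put $N=B+\kappa X$ and $V_0=\Lambda+\mathbb RN$. Then $dO_r\equiv\beta_rN$ modulo $\Lambda$. Exterior differentiation gives $\beta_r\wedge dN\equiv0$ modulo $V_0$. As $k\ge2$, we get $dN\equiv0$ modulo $V_0$. Hence $V_0$ is a constant subspace of codimension two, and it does not contain $X$.

Write $V_0=\{\ell=\ell'=0\}$ with $\ell(X)\ne0$. In the chart $\ell=1$ use coordinates $t=\ell'$ and $z\in\mathbb R^{n-1}$. The tangent space of the fibre is now
$$\Lambda_x=\{dt=0,\ G(x)\cdot dz=0\},$$
where one component of $G$ may be normalized to be 1. For $O\in\Lambda_x$, the number $(G'w)\cdot O$ is $\beta(O,w)$ times a nonzero factor depending only on $x$. In particular $G'$ has rank $k$.

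By (4.6), $(G'w)\cdot O=0$ implies $G''(w,w)\cdot O=0$ for an open set of such pairs $(O,w)$. It does so for all of them, since for $O\ne0$ they are parametrized polynomially by $w=\beta(O,O)w_0-\beta(O,w_0)O$. Thus $G''(w,w)\wedge G'w=0$. By lemma A.1, we may rescale $G$ so that it is affine.

On each slice $t=\text{const}$, the form $\alpha=G\cdot dz$ is integrable, so $\alpha\wedge d_z\alpha=0$. The 2-form $d_z\alpha$ is constant. If it were nonzero, the values of $G$ would lie in a space of dimension at most two, whereas they span $\mathbb R^{n-1}$. Hence $\alpha=d_zQ$ for a quadratic polynomial $Q(t,z)$. ∎

For a pair, each criterion may still be an arbitrary function of the two variables in lemma 4.1. A third criterion removes this freedom. We write $f_i\sim r$ if $df_i=\rho\,dr$ on $U$ with $\rho$ nowhere zero.

**Theorem 4.1.** Assume (2.2) and $n\ge4$. Let every criterion be smooth and either pseudolinear or strongly quasiconcave, with at least one of the second kind. Then $f$ is polyhedral if and only if i) or ii) holds.

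i) There are an affine function $\ell$ without zeros in $U$ and polynomials $q_i$ of degree at most two such that $f_i\sim q_i/\ell^2$ for all $i$. In the chart $\ell=1$, $q_i$ is affine for every pseudolinear criterion. In the same chart, the differences $q_i-q_j$ between curved criteria are affine, except that, if exactly two criteria are curved, their difference may be a quadratic polynomial in one affine function.

ii) There are a quadratic polynomial $Q$ and affine functions $\ell_i$ without zeros in $U$ such that $f_i\sim Q/\ell_i^2$ for all $i$.

*Proof. Sufficiency.* In case i), work in the chart $\ell=1$. By invertible linear operations, any family of the $dq_i$ reduces to constant forms together with at most one differential $dq$ of a quadratic polynomial. For an exceptional difference $p(\nu)$ this uses $p'(\nu)\ne0$, which follows from (2.2). Dependence on $M$ is then a system of affine equations.

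In case ii), $df_i$ is a nonzero multiple of $\ell_i(X)Q(X,\cdot)-Q(X)\ell_i$, and (2.2) forces $Q(X)\ne0$. These forms, for $i\in I$, are dependent on $\hat M$ exactly when $Q(X,\cdot)$ and the $\ell_i$, $i\in I$, are. One implication is immediate, and the other follows by evaluating a relation at $X$. This is again a linear condition on $X$.

In both cases lemma 2.1 applies.

*Necessity.* We work in a small neighbourhood of an arbitrary point. For each pair containing a curved criterion, lemma 4.1 provides a two-dimensional space $L_{ij}=\operatorname{span}(\ell,\ell')$, a quadratic form $Q_{ij}$, and functions $t_{ij}=\ell'/\ell$, $s_{ij}=Q_{ij}/\ell^2$.

Let $f_i$ be curved, and write $f_i=\varphi(t_{ij},s_{ij})$. On the tangent space of a fibre, $f_i''=\varphi_s\,s_{ij}''$. So $\varphi_s\ne0$, and the fibres are curved hypersurfaces of the hyperplanes $t_{ij}=\text{const}$. If $f_j$ is pseudolinear, its level sets must be these hyperplanes. In that case $L_{ij}$ does not depend on $i$.

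The restriction $\nu_j$ of $dt_{ij}$ to $\ker df_i$ has kernel $\ker df_i\cap\ker df_j$. By (2.2), $\nu_j$ and $\nu_l$ are independent for $j\neq l$. In particular,
$$L_{ij}\ne L_{il}\qquad(j\ne l).\tag{4.7}$$

a) *The level hypersurfaces of $f_i$ are quadrics.* Write such a hypersurface $\Sigma$ as a graph over its tangent hyperplane at one of its points. Let $h_2,h_3$ be the quadratic and cubic Taylor terms; $h_2$ is definite.

We can also write $\Sigma$ as $s_{ij}=\psi(t_{ij})$. Replacing $\psi$ by its second Taylor polynomial gives a quadric whose graph differs from that of $\Sigma$ by $c_j\nu_j^3$ and terms of higher order. For a quadric, the quadratic term divides the cubic one. Therefore
$$h_3\equiv c_j\nu_j^3\equiv c_l\nu_l^3\pmod{h_2}.$$
The form $c_j\nu_j^3-c_l\nu_l^3$ splits into complex linear factors, while $h_2$ has rank $n-1\ge3$ and is irreducible. Hence $c_j=c_l=0$. By theorem A.1, $\Sigma$ lies in a quadric $q_\Sigma=0$, which has rank $n+1$ because $h_2$ is nondegenerate.

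On each slice $t_{ij}=t$, in the chart of lemma 4.1, we have $q_\Sigma=\alpha(t)(Q_{ij}-\psi(t))$. The terms quadratic in $z$ show that $\alpha$ is a nonzero constant. Thus
$$q_\Sigma\in\alpha Q_{ij}+\operatorname{Sym}^2L_{ij}.\tag{4.8}$$

b) *Each curved criterion is equivalent to $q_i/\ell_i^2$.* Let $q_i$ define one level hypersurface. For a different nearby one, (4.8) gives
$$q_\Sigma=\alpha_jq_i+p_j=\alpha_lq_i+p_l,\qquad p_j\in\operatorname{Sym}^2L_{ij},\quad p_l\in\operatorname{Sym}^2L_{il}.$$
As $q_i$ has rank at least five, $\alpha_j=\alpha_l$ and $p_j=p_l\neq0$. By (4.7), this form is a multiple of $\ell_i^2$, where $\ell_i$ spans the intersection of all the $L_{ij}$. Hence
$$df_i\wedge(\ell_i\,dq_i-2q_i\,d\ell_i)=0.\tag{4.9}$$

The direction of $df_i$ is thus given by a rational map near every point. Since $U$ is connected, this map is the same everywhere, and (4.9) holds on $U$.

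The function $\ell_i$ has no zero in $U$, for otherwise $f_i$ would be constant on a piece of the hyperplane $\ell_i=0$. In the chart $\ell_i=1$, the gradient of $q_i$ is affine of rank at least two, so its direction would not extend continuously to a zero. Consequently $f_i\sim q_i/\ell_i^2$ on $U$.

c) *The criteria are compatible.* Let $f_1$ be curved. By (4.8), we can scale $q_j$, for every other curved $f_j$, so that $q_j-q_1\in\operatorname{Sym}^2L_{1j}$. For two such indices, $q_l-\alpha q_j\in\operatorname{Sym}^2L_{jl}$ for some $\alpha$. The spaces $L_{1j},L_{1l},L_{jl}$ meet pairwise, so they span at most four dimensions. Thus $(1-\alpha)q_1$ has rank at most four, and $\alpha=1$. We conclude that
$$q_i-q_j\in\operatorname{Sym}^2L_{ij}\quad\text{for all curved }f_i,f_j.\tag{4.10}$$

Suppose first that all the $\ell_i$ are proportional to one function $\ell$, and use the chart $\ell=1$. The level sets of each pseudolinear criterion are parallel hyperplanes, locally and hence, as in b), on all of $U$. By (4.10), $q_i-q_j$ is a polynomial in one affine function.

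For three curved criteria, the quadratic parts of the three differences add up to zero. By (4.7) they are multiples of the squares of three pairwise nonproportional linear forms. Such squares are independent, so all three parts vanish. This is case i).

Suppose now that $f_1,f_2$ are curved and $\ell_1,\ell_2$ are independent. They span $L_{12}$. A pseudolinear $f_j$ would give $L_{1j}=L_{2j}=L_{12}$, contrary to (4.7). So all criteria are curved.

If $\ell_j\in L_{12}$ for some $j\ge3$, then $L_{1j}$ or $L_{2j}$ equals $L_{12}$, which is again impossible. Repeating the argument with $j$ in place of 2 shows that $\ell_1,\ell_j,\ell_l$ are independent whenever $1,j,l$ are distinct. Write
$$q_j-q_1=a_j\ell_1^2+b_j\ell_1\ell_j+c_j\ell_j^2 .$$
By (4.10), $q_j-q_l$ is a form in $\ell_j,\ell_l$ alone. Hence all $b_j$ vanish and all $a_j$ have a common value $a$. With $Q=q_1+a\ell_1^2$ we obtain case ii). ∎

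**Remark 4.1.** Under the assumptions of theorem 3.1 or of theorem 4.1, $f$ is polyhedral if and only if every subfamily of three criteria is. Indeed, the condition of lemma 2.1 passes to subfamilies. Conversely, the condition of theorem 3.1 concerns triples, and the proof of theorem 4.1 uses polyhedrality only through lemma 4.1.

**Remark 4.2.** Case i) contains mean-variance utilities with a common covariance matrix, and Euclidean distances from $m$ points. Case ii) contains Sharpe ratios with a common variance, and distances from $m$ points in the projective models of spherical and hyperbolic space. Criteria whose level sets have nonzero but degenerate curvature are not covered by our theorems.

## 5. Examples.

The first two examples show that the bounds in theorem 4.1 cannot be lowered.

**Example 5.1** (two criteria). On $\{x_2>0\}\subset\mathbb R^n$ let
$$f_1=x_1,\qquad f_2=-e^{x_1}-x_2^2-\dots-x_n^2 .$$
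The set $D(\{1,2\},M)$ is the same as for the pair $(x_1,\,x_2^2+\dots+x_n^2)$, so it is defined by affine equations. The set $D(\{1\},M)$ is empty or all of $M\cap U$, and $D(\{2\},M)$ has at most one point. Thus $f$ is polyhedral, although the level sets of $f_2$ are not quadrics.

**Example 5.2** (three variables). On the positive orthant of $\mathbb R^3$ let
$$f_i=\log(x_1x_2x_3)+\log x_i,\qquad i=1,2,3.$$
These criteria are curved and satisfy (2.2). The common kernel of two differentials is spanned by $(v_1x_1,v_2x_2,v_3x_3)$, with $v$ constant. On a plane $c\cdot x=c_0$ they are therefore dependent exactly when $\sum c_rv_rx_r=0$.

Every other $D(I,M)$ is empty, a point, or all of $M\cap U$. So $f$ is polyhedral, while its level surfaces are irreducible quartics.

**Example 5.3** (three ratios). On $\{x_2>0\}\subset\mathbb R^4$ let
$$f_1=x_1,\qquad f_2=\frac{x_3}{x_2},\qquad f_3=-\frac{x_1+x_3+x_4}{1+x_2}.$$
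Here (2.2) holds, but neither the triple nor any pair is tight. On $x_4=0$ we have $-f_3=(f_1+x_2f_2)/(1+x_2)$. A relatively interior point of a three-dimensional polytope in this hyperplane is thus efficient exactly when $f_1=f_2$. This is the curved surface $x_3=x_1x_2$, in agreement with theorem 3.1.

## 6. The multicriteria linear fractional problem.

We now drop (2.2). Let $f_i=n_i/d_i$ be any number of nonconstant ratios of affine functions, and let $L_i=\operatorname{span}(n_i,d_i)$.

Call two ratios *linked* if $L_i\cap L_j\ne0$. Away from the zeros of a common element $\ell$, both are then functions of one linear form each in the chart $\ell=1$. In this sense a single Charnes-Cooper transformation linearizes both.

**Theorem 6.1.** The following are equivalent.

i) Among any three of the ratios, two are linked.

ii) For every subfamily, every choice of maximizing or minimizing its members, and every polyhedron, bounded or not, on which their denominators do not vanish, the set of all efficient points is semilinear.

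*Proof.* i) ⇒ ii). Let $U$ be the open convex set on which the denominators have the same signs as on the polyhedron. For any $I$, the graph of linked pairs has at most two components.

Order a component $A$ so that each $L_i$ after the first meets the sum $L'$ of the preceding spaces. If $L_i\subset L'$ at some step, then $\dim L_A\le|A|$, and the $df_i$, $i\in A$, are dependent everywhere.

Otherwise $L_i\cap L'=\mathbb Rp_i$ at each step. Wherever the preceding differentials are independent, they span $L'\cap X^\perp$. The form $df_i$ belongs to this span exactly when $p_i(X)=0$. So the differentials of $A$ are dependent precisely on a finite union of hyperplanes, and elsewhere they are a basis of $L_A\cap X^\perp$.

Outside these hyperplanes, $D(I,M)$ is described by (3.3), with $L_B=0$ if there is only one component. Thus $D(I,M)$ is the part in $U$ of a finite union of flats, and lemma 2.1 applies.

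ii) ⇒ i). Suppose that no two of $f_1,f_2,f_3$ are linked. If $L_3\not\subset L_1+L_2$, their differentials are independent on some ball where the denominators do not vanish. Theorem 3.1 then contradicts ii).

Otherwise there are bases $p_1,r_1$ of $L_1$ and $p_2,r_2$ of $L_2$ such that
$$L_3=\operatorname{span}(p_1+p_2,\ r_1+r_2).$$
The three differentials are dependent exactly on the irreducible quadric $p_1r_2=r_1p_2$. Choose a smooth point of it at which the denominators do not vanish. The relation there has three nonzero coefficients, and we choose the senses of optimization so that all are positive.

By (2.1), the efficient interior points of a small $n$-simplex around this point are exactly those on the quadric. They do not form a semilinear set. ∎

**Remark 6.1.** Under i), the proof gives a finite procedure for generating E. The flats making up the sets $D(I,M)$ are found by linear algebra, and only the finitely many $M$ defined by constraints of $R$ are needed. These flats subdivide the faces of $R$ into cells, and one linear program for each cell performs test (2.1). Rational data give rational cells.

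**Remark 6.2.** Condition i) holds whenever at most two denominators occur. In particular it holds for any number of linear criteria together with any number of ratios sharing a denominator, which is the multicriteria form of the basic problem of [13].

The condition is strictly wider than this. The twenty ratios $x_i/x_j$, with $i\ne j$ in $\{1,\dots,5\}$, satisfy it, since five indices contain no three disjoint pairs. Yet a nonzero affine function belongs to at most four of the ten spaces $\operatorname{span}(x_i,x_j)$, so two Charnes-Cooper transformations do not suffice to linearize them all.

## Appendix A (Two facts of projective differential geometry)

The first fact is a local form of the fundamental theorem of projective geometry. We include its short proof.

**Lemma A.1.** Let $G$ be a smooth vector-valued map on a ball, with $\operatorname{rank}G'\ge2$ and $G''(w,w)\wedge G'w=0$ at every point and for all $w$. Then $\phi\,G$ is affine for some positive affine function $\phi$.

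*Proof.* Two components of $G'w$ are independent linear forms in $w$. Divisibility gives $G''(w,w)=2\rho(w)G'w$ for a smooth 1-form $\rho$, that is,
$$G''(a,b)=\rho(a)G'b+\rho(b)G'a .$$
Put $\sigma(a,c)=(D_c\rho)(a)-\rho(a)\rho(c)$. The symmetry of $G'''$ shows that $\sigma(a,c)G'b+\sigma(b,c)G'a$ is symmetric in $a,b,c$. Hence
$$2\sigma(a,c)G'a=\sigma(a,a)G'c+\sigma(c,a)G'a .$$
For generic $a,c$ this gives $2\sigma(a,c)=\sigma(c,a)$, so $\sigma=0$.

In particular $\rho$ is closed. Write $\rho=-d\log\phi$. Then $\sigma=0$ means $\phi''=0$, and the formula for $G''$ gives $(\phi G)''=0$. ∎

**Theorem A.1** (Maschke, Pick, Berwald; see [14, Chapter II]). Let $\Sigma$ be a connected smooth hypersurface of $\mathbb R^n$, $n\ge3$. Suppose that at each point, when $\Sigma$ is written as a graph over its tangent hyperplane, the quadratic Taylor term is nondegenerate and divides the cubic term. Then $\Sigma$ lies in a quadric.
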